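# Identification of Strongly Connected Switching Constraints via the Constrained Joint Spectral Radius in Dimension Twenty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained joint spectral radius (CJSR) of a switched linear system governed by a deterministic finite automaton is the joint spectral radius of lifted matrices, whose size is proportional to the number of automaton states. This paper asks whether, for systems of a fixed dimension, the automaton can be replaced by a simpler one without changing the CJSR. It is proved that two strongly connected automata with the same CJSR on all families of real $20\times20$ matrices accept the same switching sequences. The number 20 depends on neither the number of states nor the number of modes, and it cannot be replaced by 2. For a strongly connected automaton, this identifies the smallest automaton with the same CJSR in each dimension $n\ge20$. It also follows that any Kronecker lifting that is exact for such an automaton in dimension 20 bounds its CJSR from above in every dimension.

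## I. Introduction

Let $\mathcal A=\{A_1,\dots,A_m\}$ be a family of real $n\times n$ matrices indexed by $[m]=\{1,\dots,m\}$. It defines the switched linear system
$$x_{k+1}=A_{\sigma_k}x_k,\qquad \sigma_k\in[m].\tag{1}$$
For a word $w=\sigma_0\dots\sigma_{k-1}$, put $A_w=A_{\sigma_{k-1}}\cdots A_{\sigma_0}$. The worst-case growth rate of (1) is the *joint spectral radius* (JSR) [1], [2],
$$\rho(\mathcal A)=\lim_{k\to\infty}\max_{|w|=k}\|A_w\|^{1/k}.$$

Restrictions on the switching are commonly described by an automaton.

**Definition 1.** A *deterministic finite automaton* (DFA) $\mathcal M$ consists of a finite set $Q$ and a partial map $f:Q\times[m]\to Q$, with at least one transition out of every state. Its language $L(\mathcal M)$ consists of the words that can be read from some state. It is *strongly connected* if every state can be reached from every other.

The *constrained joint spectral radius* (CJSR) is
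$$\rho(\mathcal A,\mathcal M)=\lim_{k\to\infty}\ \max_{w\in L(\mathcal M),\,|w|=k}\|A_w\|^{1/k},$$
and the constrained system is stable exactly when this number is less than 1 [3], [4]. Following the liftings of [5] and [6], Xu and Açıkmeşe [7] proved that
$$\rho(\mathcal A,\mathcal M)=\rho(\{F_1\otimes A_1,\dots,F_m\otimes A_m\}),\tag{2}$$
where $F_i$ is the 0/1 transition matrix of the letter $i$. The lifted matrices have size $n|Q|$.

The automaton is often much larger than the plant, so it is natural to ask how much of it a plant of dimension $n$ can detect. For $n=1$ the answer is very little: only the convex hull of the mode frequencies of the cycles matters. If something similar held for every fixed $n$, large automata could be simplified before applying (2).

Earlier results concern either dimension two or dimensions that grow with the constraint. In [8], a word $w$ missing from a labeled graph was detected by matrices of size $|w|+1$. In [9], the equality of the spectra of mirror-image products of two $2\times2$ matrices was used to show that spectrum maximizing products are not generically unique. In [10], a word was found that is never the unique spectrum maximizing product of a real $2\times2$ pair. The question whether distinct cyclic words can be isospectral in higher dimensions is raised in [10] and, for traces in free groups, in [11]. It corresponds here to automata consisting of one cycle. For general automata there is a further difficulty: the CJSR reports only the best of infinitely many cycles, and only $mn^2$ parameters are available to select one.

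This paper shows that a fixed dimension nevertheless detects every strongly connected constraint. Its contributions are the following.

i) Every DFA accepts a periodic sequence that uniquely maximizes, with a linear margin, the average output of a five-state filter (Theorem 1).

ii) Two strongly connected DFAs with the same CJSR on all real $20\times20$ families have the same language. More generally, any constraint, regular or not, with the same CJSR in dimension 20 as a strongly connected DFA admits all the sequences of that DFA (Theorem 2).

iii) For a strongly connected DFA and any fixed $n\ge20$, merging equivalent states already gives a smallest DFA with the same CJSR. Moreover, a lifting of such a DFA with arbitrary real matrices in place of the $F_i$, if exact in dimension 20, gives an upper bound in all dimensions (Corollaries 1 and 2).

Section II collects notation and known results. Section III develops the filter formulation. Section IV proves the main theorem, and Section V concludes.

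## II. Preliminaries

Let $\Omega=[m]^{\mathbb Z}$, with the shift $(T\sigma)_t=\sigma_{t+1}$. Letters are also regarded as integers. A *constraint* is a nonempty closed set $X\subseteq\Omega$ with $TX=X$. Its CJSR $\rho(\mathcal A,X)$ is defined using the words that occur in $X$.

The labels of the bi-infinite paths of a DFA form a constraint $X_{\mathcal M}$. Every finite path extends in both directions once at most $|Q|$ steps are removed from each end, so $\rho(\mathcal A,\mathcal M)=\rho(\mathcal A,X_{\mathcal M})$. If $\mathcal M$ is strongly connected, the words occurring in $X_{\mathcal M}$ are exactly those of $L(\mathcal M)$.

Write $\mathcal P(X)$ for the set of $T$-invariant probability measures on $X$, $\mu(\phi)$ for $\int\phi\,d\mu$, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. If $p$ is periodic, $\mu_p$ is the uniform measure on its orbit. The following standard facts will be used.

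- The JSR is continuous. For a block triangular family it is the largest JSR of the diagonal blocks. If $\rho(\mathcal A)<1$, then $\max_i\|A_i\|<1$ in some operator norm. If $\mathcal A$ is irreducible, then $\max_i\|A_i\|=\rho(\mathcal A)$ in some operator norm [2].

- For continuous $\phi$ (see [12]),
$$\beta_X(\phi):=\max_{\mu\in\mathcal P(X)}\mu(\phi)=\lim_{k\to\infty}\frac1k\max_{\sigma\in X}\sum_{t=0}^{k-1}\phi(T^t\sigma).\tag{3}$$

- In a finite directed graph, the edge distribution of an invariant measure on walks is a convex combination of uniform distributions on simple cycles. Given edge weights, every closed walk in the union of the cycles of maximal mean weight has that same mean. In a strongly connected graph, a weight that sums to zero on every closed walk has the form $u(\text{target})-u(\text{source})$. See [13].

Two theorems from harmonic analysis are also needed.

**Lemma 1** (Helson [14]). *If the Fourier coefficients of a finite measure on the unit circle take finitely many values, then they agree with a periodic sequence outside a finite subset of $\mathbb Z$.*

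Such a measure is therefore the sum of finitely many atoms at roots of unity and a measure with bounded density.

**Lemma 2** (Grünbaum and Moore [15, Theorem 4]; see also [16, Section 1.1]). *A function $a:\mathbb Z/N\mathbb Z\to\mathbb Q_{>0}$ is determined up to translation by the numbers $\sum_t a_{t+t_1}\cdots a_{t+t_6}$, where $t_1,\dots,t_6\in\mathbb Z/N\mathbb Z$.*

## III. Filter Formulation of the Constrained Switching System

### A. Filter Formulation of the CJSR

**Definition 2.** An *$r$-state filter* is the unique bounded solution $z:\Omega\to\mathbb R^r$ of a recursion
$$z=B_{\sigma_0}(z\circ T)+b_{\sigma_0},\qquad \rho(\{B_1,\dots,B_m\})<1.$$
A *reward* of this filter is a function $\phi=c_{\sigma_0}^\top(z\circ T)+a_{\sigma_0}$, where $c_i\in\mathbb R^r$ and $a_i\in\mathbb R$. The set of rewards of all $r$-state filters is denoted by $\mathcal R_r$.

The coordinates of $z$ are rewards. Also $\mathcal R_r\subseteq\mathcal R_{r+1}$ and $\mathcal R_r+\mathcal R_s\subseteq\mathcal R_{r+s}$. The monomials of degrees one and two in $z$ form a filter, because their recursion is block triangular with diagonal blocks $B_i$ and the symmetric square of $B_i$. In particular,
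$$\text{the square of a coordinate of a 4-state filter lies in }\mathcal R_{14}.\tag{4}$$

**Proposition 1.** *For $\phi\in\mathcal R_r$, define the family $\mathcal A^\varepsilon$ of size $r+1$ by*
$$(A_i^\varepsilon)^\top=\begin{pmatrix}1+\varepsilon a_i&\varepsilon c_i^\top\\ b_i&B_i\end{pmatrix}.$$
*Then, uniformly in $\sigma$, $k$ and small $\varepsilon>0$,*
$$\log\|A^\varepsilon_{\sigma_0\dots\sigma_{k-1}}\|=\varepsilon\sum_{t=0}^{k-1}\phi(T^t\sigma)+O(1+k\varepsilon^2).\tag{5}$$
*Consequently, if $\rho(\mathcal A,X)=\rho(\mathcal A,Y)$ for all real $20\times20$ families, then $\beta_X=\beta_Y$ on $\mathcal R_{19}$.*

*Proof.* Choose a norm with $\|B_i\|\le\theta<1$, and choose $R$ with $\theta R+\|b_i\|\le R-1$ for all $i$. For $\|v\|\le R$,
$$(A_i^\varepsilon)^\top\binom1v=\bigl(1+\varepsilon(a_i+c_i^\top v)\bigr)\binom1{v'},\qquad v'=B_iv+b_i+O(\varepsilon),$$
and $\|v'\|\le R$ when $\varepsilon$ is small.

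Start from any $v_k$ in this ball, and apply the letters $\sigma_{k-1},\dots,\sigma_0$ to obtain $v_{k-1},\dots,v_0$. Then $v_t-z(T^t\sigma)=O(\theta^{k-t}+\varepsilon)$. Hence the logarithm of the product of the scalar factors equals the right side of (5). The vectors $(1,v_k)$ include a fixed basis, so (5) follows.

By (3), $\log\rho(\mathcal A^\varepsilon,X)=\varepsilon\beta_X(\phi)+O(\varepsilon^2)$. This gives the last assertion. ∎

### B. Deviations from Periodic Sequences

Call $\phi$ *Hölder with constants $(C,\theta)$*, where $0<\theta<1$, if $|\phi|\le C$ and $|\phi(\sigma)-\phi(\sigma')|\le C\theta^k$ whenever $\sigma$ and $\sigma'$ agree at $0,\dots,k-1$. Every reward is Hölder.

Let $\mathcal O$ be a nonempty shift-invariant set of $N$-periodic sequences. Let $\mathcal D$ be the set of $\sigma$ for which $\sigma_0\dots\sigma_N$ does not occur in $\mathcal O$. A time $t$ is a *defect* of $\sigma$ if $T^t\sigma\in\mathcal D$.

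Suppose that $\phi$ has the same mean $\bar\phi$ on every orbit in $\mathcal O$. There is a unique function $g_\phi$ on $\mathcal O$, of mean zero on each orbit, with $\phi-\bar\phi=g_\phi-g_\phi\circ T$ on $\mathcal O$. Extend $g_\phi$ to $\Omega$ as a function of $\sigma_0\dots\sigma_{N-1}$, equal to zero on all other words. Put
$$e_\phi=\phi-\bar\phi-g_\phi+g_\phi\circ T.$$

**Lemma 3.** *If such a function $\phi$ is Hölder with constants $(C,\theta)$, then for all $\mu\in\mathcal P(\Omega)$,*
$$|e_\phi|\le C'\sum_{k\ge0}\theta^k\,\mathbf 1_{\mathcal D}\circ T^k,\qquad |\mu(\phi)-\bar\phi|\le\mu(|e_\phi|)\le C'\mu(\mathcal D),$$
*where $C'$ depends only on $C,\theta,N$.*

*Proof.* The function $e_\phi$ vanishes on $\mathcal O$. It is Hölder with the same $\theta$ and a constant depending only on $C,\theta,N$. A sequence with no defect in $\{0,\dots,k-1\}$ agrees at these positions with a point of $\mathcal O$. This proves the first bound. Integrating it and enlarging $C'$ proves the second. ∎

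### C. Locking of a Periodic Sequence

Given a periodic sequence $p$, the symbols $N$, $\mathcal O$ and $\mathcal D$ will refer to its least period, its orbit and the corresponding defect set.

**Theorem 1.** *For every DFA $\mathcal M$, there are a periodic sequence $p\in X_{\mathcal M}$ and a reward $\psi\in\mathcal R_5$ such that*
$$\mu_p(\psi)-\mu(\psi)\ge\mu(\mathcal D)\qquad\text{for all }\mu\in\mathcal P(X_{\mathcal M}).\tag{6}$$

*Proof.* We maximize a sequence of six-point statistics lexicographically and show that the process ends at a periodic orbit.

**i) Lexicographic maximization.** Choose algebraically independent numbers $s_1,\dots,s_5$ and $\omega_j(a)$, for $j\in[6]$ and $a\in[m]$, in $(0,1)$. For $k\ge5$ and $0<\gamma\le1/2$, define
$$\psi_k=\sum_{0=t_1<\dots<t_6=k}\ \prod_{j=1}^6\omega_j(\sigma_{t_j})\prod_{j=1}^5s_j^{t_{j+1}-t_j},\qquad \psi^\gamma=\sum_{k\ge5}\gamma^k\psi_k.\tag{7}$$
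Note that $|\psi_k|\le k^4$. Distinct patterns $\{\sigma_{t_1}=a_1,\dots,\sigma_{t_6}=a_6\}$ carry distinct monomials in the parameters.

We have $\psi^\gamma=\omega_1(\sigma_0)\,z_1\circ T\in\mathcal R_5$, using the triangular filter
$$z_j=\gamma s_j\bigl(z_j\circ T+\omega_{j+1}(\sigma_0)\,z_{j+1}\circ T\bigr),\qquad j\in[5],\quad z_6:=1.$$

Let $\mathcal P_4$ be the set of invariant probability measures on the bi-infinite paths $(q_t,\sigma_t)$, where $q_{t+1}=f(q_t,\sigma_t)$. Every element of $\mathcal P(X_{\mathcal M})$ lifts to $\mathcal P_4$. Let $\mathcal P_k$ be the set of maximizers of $\psi_k$ in $\mathcal P_{k-1}$. These sets are nested nonempty compact faces, so their intersection contains an ergodic measure $\mu$. We fix this measure for the rest of the proof.

Let $\Gamma_k$ be the graph whose vertices $(\sigma_0\dots\sigma_{k-1},q_k)$ and edges $(\sigma_0\dots\sigma_k,q_k)$ are those arising from bi-infinite paths. Such an edge runs from $(\sigma_0\dots\sigma_{k-1},q_k)$ to $(\sigma_1\dots\sigma_k,q_{k+1})$. Bi-infinite walks in $\Gamma_k$ correspond to bi-infinite paths of $\mathcal M$. Deleting $\sigma_0$ defines a graph map $\pi:\Gamma_k\to\Gamma_{k-1}$, and $\psi_k$ is an edge weight on $\Gamma_k$.

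Put $\Gamma_4^*=\Gamma_4$. Let $\Gamma_k^*$ be the union of the cycles of maximal mean weight in $\pi^{-1}(\Gamma^*_{k-1})$. By induction, $\mathcal P_k$ consists of the invariant measures carried by walks in $\Gamma_k^*$.

All closed walks of $\Gamma_k^*$ have the same means of $\psi_5,\dots,\psi_k$. Their pattern frequencies are rational, so algebraic independence forces these frequencies to coincide. Decomposing the edge distribution of $\mu$ into cycles gives the following property for $k\ge5$.

> **(P)** If $\phi$ is a linear combination of functions of at most six of the letters $\sigma_0,\dots,\sigma_k$, then its mean on every closed walk of $\Gamma_k^*$ equals $\mu(\phi)$.

**ii) Size and period of the graphs.** Let $H_k=(V_k,E_k)\subseteq\Gamma_k^*$ be formed by the edges of positive $\mu$-measure. It is strongly connected by ergodicity, and $\pi(H_k)=H_{k-1}$.

For each vertex $(w,q)$ of $H_{k-1}$, form a bipartite graph as follows. Its left nodes are the vertices $(aw,q)$ of $H_k$. Its right nodes are the edges $(wc,q)$ of $H_{k-1}$. Its links are the edges $(awc,q)$ of $H_k$. The source of a link in $H_k$ is its left node, and its target $(wc,f(q,c))$ depends only on its right node.

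This bipartite graph is a forest. Suppose that a cycle in it contains the link $(awc,q)$, and let $\phi=\mathbf 1\{\sigma_0=a,\sigma_k=c\}$. By (P),
$$\phi=\mu(\phi)+u(\text{target})-u(\text{source})$$
on $E_k$, for some function $u$. The alternating sum of the right side around the cycle is zero. That of the left side is $\pm1$, a contradiction.

Summing the inequality $\#\text{links}\le\#\text{nodes}-1$ over all these forests gives
$$0\le|E_k|-|V_k|\le|E_{k-1}|-|V_{k-1}|.$$
For large $k$ the second inequality is an equality, and so all the forests are connected.

Every vertex of $H_k$ is the target determined by some right node, so $|V_k|\le|E_{k-1}|$. Hence
$$|V_k|\le Ck,\qquad H_k\text{ has at most }C\text{ simple cycles},\tag{8}$$
with $C$ independent of $k$. The second bound holds because the cycle space modulo 2 has dimension $|E_k|-|V_k|+1$.

Let $d_k$ be the greatest common divisor of the cycle lengths of $H_k$. Projection gives $d_{k-1}\mid d_k$. There is a phase function $V_k\to\mathbb Z/d_k\mathbb Z$ that increases by one along each edge. Left nodes linked to a common right node have the same phase. When the forests are connected, the phase therefore descends to $H_{k-1}$, which gives $d_k\mid d_{k-1}$.

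Thus $d_k$ is eventually a constant $d$. If $\phi$ in (P) is integer valued, then $\lambda\mu(\phi)\in\mathbb Z$ for every cycle length $\lambda$. Therefore
$$\mu(\phi)\in d^{-1}\mathbb Z.\tag{9}$$

**iii) Spectral measures.** Let $\phi$ be an integer polynomial of degree at most two in $\sigma_0,\sigma_1,\dots$. Let $\Lambda$ be its spectral measure, so that
$$\int\zeta^h\,d\Lambda(\zeta)=\mu(\phi\cdot\phi\circ T^h).$$
These coefficients are bounded and satisfy (9). By Lemma 1, $\Lambda$ consists of finitely many atoms at roots of unity and a bounded density. We claim that every atom $\zeta_0$ satisfies $\zeta_0^d=1$.

Fix a polynomial $R$ that equals 1 at $\zeta_0$ and vanishes at the other atoms. For large $k$, put
$$j=\lfloor k/4\rfloor,\qquad D(\zeta)=\frac1j\sum_{t=0}^{j-1}(\zeta/\zeta_0)^t,\qquad P=RD^2.$$
On the unit circle $|\zeta-\zeta_0||D|\le2/j$, and $|D|^2$ has Lebesgue mean $1/j$. Hence
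$$\int|P|^2d\Lambda\ge\Lambda\{\zeta_0\},\qquad \int|\zeta-\zeta_0|^2|P|^2d\Lambda=O(k^{-3}).\tag{10}$$

Take a simple cycle of $H_k$, of length $\lambda\le Ck$. The spectral measure of $\phi$ along this cycle is carried by the $\lambda$-th roots of unity. It also satisfies (10), by (P), since the integrands involve only frequencies up to $k/2+O(1)$.

Some $\lambda$-th root of unity therefore lies within $O(k^{-3/2})$ of $\zeta_0$. But $\zeta_0$ has a fixed finite order, so every $\lambda$-th root of unity different from $\zeta_0$ is at distance at least $c/k$ from it, for a fixed $c>0$. For large $k$ we obtain $\zeta_0^\lambda=1$ for all simple cycles, and hence $\zeta_0^d=1$.

**iv) Periodicity.** Put $y_t=\sigma_t-\sigma_{t+d}$. The spectral measure of $y_0$ is $|1-\zeta^d|^2$ times that of $\sigma_0$, so it is absolutely continuous. Hence $y_i\to0$ weakly in $L^2(\mu)$.

Let $\Pi$ be the orthogonal projection onto the $T^d$-invariant functions. It has finite rank by ergodicity, so $\|\Pi(y_0y_i)\|_\mu\to0$. Part iii), applied to $y_0y_i$, gives
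$$\limsup_{h\to\infty}|\mu(y_0y_iy_hy_{h+i})|\le\|\Pi(y_0y_i)\|_\mu^2.$$
Set $S_{I,h}=I^{-1}\sum_{t=0}^{I-1}y_ty_{t+h}$. Expanding its square, we obtain
$$\lim_{I\to\infty}\limsup_{h\to\infty}\|S_{I,h}\|_\mu=0.\tag{11}$$

On the other hand, (8) forces long repetitions. Almost every walk in $H_k$ completes a simple cycle within its first $Ck$ steps. Suppose that this cycle starts at time $t$ and has length $\lambda$. Then $\sigma_{t+j}=\sigma_{t+j+\lambda}$ for $0\le j<k$. If $h$ is the least multiple of $\lambda$ with $h\ge k/4$, it follows that $\sigma_{t+j}=\sigma_{t+j+h}$ for $0\le j<3k/4$.

So, for at least $k/4$ times $t'\in[0,(C+1)k]$, the sequence $T^{t'}\sigma$ lies in
$$U_{k,h}=\{\sigma:\sigma_j=\sigma_{j+h}\text{ for }0\le j<k/2\}.$$
At most $C$ values of $h$ occur. By invariance, there are $\alpha>0$ and $h_k\ge k/4$ with $\mu(U_{k,h_k})\ge\alpha$ for all large $k$.

On this set $S_{I,h_k}=S_{I,0}$ once $k\ge2(I+d)$. Therefore
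$$\sqrt\alpha\,\mu(y_0^2)\le\|S_{I,h_k}\|_\mu+\|S_{I,0}-\mu(y_0^2)\|_\mu.$$
Let $k\to\infty$ and then $I\to\infty$. By (11) and the mean ergodic theorem, $\mu(y_0^2)=0$. Thus $\sigma$ is almost surely $d$-periodic. By ergodicity, its law is $\mu_p$ for some periodic $p$.

**v) The margin.** Fix $K\ge\max(N,5)$. By (P), the label of every closed walk of $\Gamma_K^*$ is $N$-periodic and has the same sixth-order correlations as $p$. By Lemma 2, it is a shift of $p$.

Let $\nu$ be the measure of a simple cycle of $\Gamma_K$. If $\nu(\psi_k)=\mu_p(\psi_k)$ for all $5\le k\le K$, then $\nu\in\mathcal P_K$ and $\nu(\mathcal D)=0$. Otherwise $\nu(\psi_k)<\mu_p(\psi_k)$ at the first index where they differ. There are finitely many simple cycles, so for some $c>0$ and all small $\gamma$,
$$\sum_{k=5}^K\gamma^k\bigl(\mu_p(\psi_k)-\nu(\psi_k)\bigr)\ge c\gamma^K\nu(\mathcal D).$$
Both sides are affine in the edge distribution. The inequality therefore holds for every $\nu\in\mathcal P_4$.

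The functions $\sum_{k>K}\gamma^{k-K-1}\psi_k$ are Hölder with constants independent of $\gamma\le1/2$. By Lemma 3, the terms with $k>K$ contribute $O(\gamma^{K+1})\nu(\mathcal D)$. Hence $\psi=2c^{-1}\gamma^{-K}\psi^\gamma$ satisfies (6) for small $\gamma$. ∎

### D. Identification of an Excursion

Fix a periodic sequence $p$. An *excursion* is a sequence $\tau$ with a finite, nonzero number of defects. There are countably many excursions. For Hölder $\phi$, define the *displacement*
$$\Delta_\phi(\tau)=\sum_{t\in\mathbb Z}e_\phi(T^t\tau).$$
The series converges absolutely by Lemma 3. It is linear in $\phi$ and vanishes for constant $\phi$. If $\phi$ vanishes on $\mathcal O$, then $e_\phi=\phi$.

Moreover, $\Delta_{\phi\circ T}=\Delta_\phi$. Indeed, $e_{\phi-\phi\circ T}=u-u\circ T$, where $u=\phi-\bar\phi-g_{\phi-\phi\circ T}$ vanishes on $\mathcal O$, so the sum telescopes to zero.

**Lemma 4.** *For every excursion $\tau$, there are rewards $\phi_0,\phi_1$ of one 3-state filter, both of $\mu_p$-mean zero, such that $\Delta_{\phi_1}(\tau)=1$ and, for every excursion $\tau'$,*
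$$\Delta_{\phi_0}(\tau')=0\iff\tau'\text{ is a shift of }\tau.$$

*Proof.* For parameters $\eta,r,s,\omega\in(0,1)$, put
$$\Theta=\sum_{j\ge0}\eta^j\sigma_0\sigma_j,\qquad \Phi=\sum_{i,j\ge0}s^ir^j(\sigma_0+\omega)\sigma_i\sigma_{i+j}.$$
These are the rewards $\sigma_0z_3$ and $(\sigma_0+\omega)z_2$ of the triangular filter
$$z_1=\sigma_0+r\,z_1\circ T,\qquad z_2=\sigma_0z_1+s\,z_2\circ T,\qquad z_3=\sigma_0+\eta\,z_3\circ T.$$
Their displacements can be computed term by term. Indeed, on a fixed excursion, a monomial $\phi$ of degree at most three in $\sigma_0,\dots,\sigma_k$ satisfies $\sum_t|e_\phi\circ T^t|=O(k+1)$.

The sequence $y_t=\tau_t-\tau_{t+N}$ is finitely supported. It is nonzero, since a periodic sequence cannot be an excursion. Thus
$$2\Delta_{\sigma_0^2}(\tau)-2\Delta_{\sigma_0\sigma_N}(\tau)=\sum_ty_t^2>0.$$
We can therefore fix $\eta$ with $\Delta_\Theta(\tau)\ne0$. Define
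$$\phi_1=\frac{\Theta-\mu_p(\Theta)}{\Delta_\Theta(\tau)},\qquad \phi_0=\Phi-\mu_p(\Phi)-\Delta_\Phi(\tau)\phi_1.$$
Then $\Delta_{\phi_1}(\tau)=1$, and $\Delta_{\phi_0}$ vanishes on the shifts of $\tau$.

For another excursion $\tau'$, put $\kappa=\Delta_{\phi_1}(\tau')$. The quantity
$$\Delta_{\phi_0}(\tau')=\Delta_\Phi(\tau')-\kappa\Delta_\Phi(\tau)$$
is analytic in $(r,s,\omega)$. Choose these parameters outside the zero sets of all those among these countably many functions that are not identically zero.

Now suppose that $\Delta_{\phi_0}(\tau')=0$. Comparing coefficients gives $\Delta_\phi(\tau')=\kappa\Delta_\phi(\tau)$ for all monomials $\phi$ of degree two or three. With $y'_t=\tau'_t-\tau'_{t+N}$, it follows that for all $i,j\in\mathbb Z$,
$$\sum_ty'_ty'_{t+j}=\kappa\sum_ty_ty_{t+j},\qquad \sum_ty'_ty'_{t+j}\tau'_{t+i}=\kappa\sum_ty_ty_{t+j}\tau_{t+i}.$$
The first identity shows that $\kappa>0$ and that the supports of $y$ and $y'$ have the same diameter. Shift both supports to begin at 0, and let $j$ be this diameter. Only $t=0$ then contributes to the sums. Dividing the second identity by the first gives $\tau'_i=\tau_i$ for all $i$. ∎

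## IV. Equivalence of Equal CJSR in Dimension Twenty and Equal Languages

The main result can now be proved. Theorem 1 holds the switching near a periodic sequence. A slowly drifting integrator then makes occasional excursions worthwhile, and Lemma 4 determines which excursion can offset the drift cheaply.

**Theorem 2.** *Let $\mathcal M$ be a strongly connected DFA, let $X=X_{\mathcal M}$, and let $Y$ be any constraint on the same alphabet. Suppose that*
$$\rho(\mathcal A,X)=\rho(\mathcal A,Y)\quad\text{for all families }\mathcal A\text{ of real }20\times20\text{ matrices},$$
*or merely that $\beta_X=\beta_Y$ on $\mathcal R_{19}$. Then $X\subseteq Y$.*

*In particular, two strongly connected DFAs on $[m]$ have the same CJSR on all real $20\times20$ families if and only if they have the same language.*

*Proof.* By Proposition 1, we may assume that $\beta_X=\beta_Y$ on $\mathcal R_{19}$. Take $p$ and $\psi$ from Theorem 1, and write
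$$\mathcal L(\nu)=\mu_p(\psi)-\nu(\psi).$$
The minimum of $\mathcal L$ is zero on both $\mathcal P(X)$ and $\mathcal P(Y)$.

**i) The margin carries over to $Y$.** We first show that, for some constant $C$,
$$\nu(\mathcal D)\le C\mathcal L(\nu)\qquad\text{for all }\nu\in\mathcal P(Y).\tag{12}$$

Let $\phi\in\mathcal R_{10}$, with constant $C'$ from Lemma 3. By (6), $\mu_p$ maximizes both rewards $C'\psi\pm\phi$ on $X$. Their maxima on $Y$ are the same, so
$$|\nu(\phi)-\mu_p(\phi)|\le C'\mathcal L(\nu).$$

Apply this to the real and imaginary parts of $\psi^{1/2}$ in (7), now allowing the parameters $s_j$ and $\omega_j(a)$ to be arbitrary complex numbers of modulus one. These functions lie in $\mathcal R_{10}$ and have uniform Hölder constants. Taking Fourier coefficients in the parameters isolates each pattern. Thus, for every function $\phi$ of at most six letters,
$$|\nu(\phi)-\mu_p(\phi)|\le C_\phi\mathcal L(\nu).\tag{13}$$
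In particular, $\nu\{\sigma_0\ne\sigma_N\}=O(\mathcal L(\nu))$.

Let $\mathcal O'$ be the set of all $N$-periodic points of $Y$. It is nonempty, since $\mathcal L$ attains zero. Let $\mathcal D'$ be its defect set. By compactness, there is $k$ such that every $\sigma\in Y\cap\mathcal D'$ has $\sigma_t\ne\sigma_{t+N}$ for some $|t|\le k$. Hence $\nu(\mathcal D')=O(\mathcal L(\nu))$.

By (13) and Lemma 2, $\mathcal L(\mu_{p'})>0$ for every $p'\in\mathcal O'\setminus\mathcal O$. Let $\chi$ be the function of $\sigma_0\dots\sigma_{N-1}$ that equals $\mathcal L(\mu_{p'})$ at each $p'\in\mathcal O'$ and is zero on all other words. Then $\chi\ge c\mathbf 1_{\mathcal D\setminus\mathcal D'}$ for some $c>0$.

The function $\psi+\chi$ has mean $\mu_p(\psi)$ on every orbit in $\mathcal O'$. Lemma 3, applied to $\mathcal O'$, gives
$$\nu(\chi)\le\mathcal L(\nu)+O(\nu(\mathcal D')).$$
This proves (12). Applying (12) to a measure with $\mathcal L(\nu)=0$ also shows that $p\in Y$.

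**ii) A test reward.** Let $u\in L(\mathcal M)$. We must show that $u$ occurs in $Y$.

There is a closed walk of $\mathcal M$ whose label $v$, repeated, gives a shift of $p$. By strong connectivity, there is a closed walk at the same state whose label $w$ contains $u$. Put
$$\tau=\cdots vv\,w\,vv\cdots.$$
If $\tau$ has no defect, it is a shift of $p$ and we are done. Otherwise, take $\phi_0$ and $\phi_1$ from Lemma 4.

For $0<\delta<1/2$, put $\phi=\phi_0+\delta\phi_1$, $g=g_\phi$ and $e=e_\phi$. Fix $b$ with $b\ge1+\sup|g|$ for all these $\delta$. All constants below are independent of $\delta$, and $\theta<1$ is a common Hölder rate for $\phi_0$ and $\phi_1$.

Add a fourth state to the filter of Lemma 4:
$$Z=\phi-b\delta^3+(1-\delta^3)Z\circ T.\tag{14}$$
Then $W=Z-g$ satisfies
$$W-W\circ T=e-\delta^3(b+g\circ T+W\circ T).\tag{15}$$

We claim that, for every $\mu\in\mathcal P(\Omega)$,
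$$\bigl|\mu(Z^2)-\mu_p(g^2)-\|W\|_\mu^2\bigr|\le\tfrac12\|W\|_\mu^2+C_1\bigl(\mu(\mathcal D)+\delta^3\bigr).\tag{16}$$
Lemma 3 gives $\mu(g^2)-\mu_p(g^2)=O(\mu(\mathcal D))$. For the cross term, write $g=h-h\circ T+e_g$ with $h=g_g$. By invariance, (15) and Lemma 3,
$$\begin{aligned}\mu(gW)&=-\mu\bigl((h\circ T)(W-W\circ T)\bigr)+\mu(e_gW)\\&=O\Bigl(\mu(\mathcal D)+\delta^3+\bigl(\delta^3+\mu(\mathcal D)^{1/2}\bigr)\|W\|_\mu\Bigr).\end{aligned}$$
Young's inequality now gives (16).

By (12), we can fix $K>0$ with $K\mathcal L(\nu)\ge(C_1+1)\nu(\mathcal D)$ on $\mathcal P(Y)$. Define
$$J(\mu)=K\mathcal L(\mu)+\mu(Z^2)-\mu_p(g^2).$$
By (4), $K\psi-Z^2\in\mathcal R_{19}$. **Hence $J$ has the same minimum on $\mathcal P(X)$ and $\mathcal P(Y)$.** By (16) and Lemma 3,
$$J(\mu)\le C\bigl(\mu(\mathcal D)+\|W\|_\mu^2+\delta^3\bigr)\qquad\text{on }\mathcal P(X),\tag{17}$$
$$J(\nu)\ge\nu(\mathcal D)+\tfrac12\|W\|_\nu^2-C_1\delta^3\qquad\text{on }\mathcal P(Y).\tag{18}$$

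**iii) The minimum is at most $O(\delta^2)$ along a sequence $\delta\to0$.** For large $j$, let $\sigma\in X$ repeat the word $v^jwv^j$, starting at time 0. Let $\lambda$ be the length of this word, and set
$$\mu=\mu_\sigma,\qquad \delta=(b\lambda)^{-1/2}.$$
There are boundedly many defects per period, so $\mu(\mathcal D)=O(\delta^2)$.

Align $\tau$ with $\sigma$ so that $w$ starts at $t_*=j|v|$. The two sequences agree on $[0,\lambda+j)$. Also $|e_{\phi_i}(T^t\tau)|=O(\theta^{|t-t_*|})$ for $i=0,1$. Since $\Delta_{\phi_0}(\tau)=0$ and $\Delta_{\phi_1}(\tau)=1$, we obtain
$$\sum_{s=0}^{\lambda-1}e(T^s\sigma)=\delta+O(\theta^j),\qquad \sum_{s=0}^{t-1}e(T^s\sigma)=O(\delta+\theta^{|t-t_*|})\quad(0\le t\le\lambda).\tag{19}$$

Take means in (14). Since $\delta/\lambda=b\delta^3$, the first estimate in (19) gives $\delta^3\mu(Z)=O(\theta^j)$. As $\theta^j$ decays faster than every power of $\delta$,
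$$\mu(W)=\mu(Z)-\mu(g)=O(\delta^2).$$

Next sum (15) and use the second estimate in (19). For $0\le t<\lambda$,
$$|W(T^t\sigma)-W(\sigma)|=O\bigl(\theta^{|t-t_*|}+\delta+\delta\|W\|_\mu\bigr).$$
Averaging the squares shows that $\|W-\mu(W)\|_\mu=O(\delta+\delta\|W\|_\mu)$. Hence $\|W\|_\mu=O(\delta)$, and (17) bounds $J(\mu)$ above by $O(\delta^2)$.

**iv) The constraint $Y$ contains $\tau$.** By ii), iii) and (18), there are $C_2>0$, a sequence $\delta\to0$, and measures $\nu\in\mathcal P(Y)$ with
$$\nu(\mathcal D)+\|W\|_\nu^2\le C_2\delta^2.$$
Put $R=4\sqrt{C_2}+2$ and $I=\lceil R\delta^{-2}\rceil$. Markov's inequality provides $\sigma\in Y$ such that, with $W_t=W(T^t\sigma)$,
$$W_0^2+W_I^2\le8C_2\delta^2,\qquad \sum_{t=-I}^{3I}\bigl(\mathbf 1_{\mathcal D}(T^t\sigma)+W_t^2\bigr)\le C_3,\tag{20}$$
where $C_3$ is independent of $\delta$.

Sum (15) over $0\le t<I$ and use $b+g\ge1$. For small $\delta$,
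$$\sum_{t=0}^{I-1}e(T^t\sigma)\ge-4\sqrt{C_2}\,\delta+R\delta-\delta^3\sqrt{IC_3}\ge\delta.$$
If $\sigma$ had no defect in $[0,2I]$, the left side would be $O(\theta^I)$ by Lemma 3. So there is such a defect.

Shift this defect to time 0, and let $\delta\to0$ along a subsequence on which every letter and every $W_t$ converges. By (20), the limiting sequence $\tau'\in Y$ has a defect at 0 and at most $C_3$ defects in all. The limiting numbers $W'_t$ are square summable. Equation (15) becomes
$$W'_t-W'_{t+1}=e_{\phi_0}(T^t\tau').$$
Summing over $\mathbb Z$ gives $\Delta_{\phi_0}(\tau')=0$. By Lemma 4, $\tau'$ is a shift of $\tau$. Hence $u$ occurs in $Y$.

Since $u$ was arbitrary and $Y$ is closed, $X\subseteq Y$. For two strongly connected DFAs, apply this inclusion in both directions. The converse is immediate from the definition of the CJSR. ∎

For a strongly connected DFA $\mathcal M$, let $\mathcal M_{\min}$ be obtained by merging states from which the same words can be read. This is the Fischer cover. It has the fewest states among strongly connected DFAs with language $L(\mathcal M)$ [17, Section 3.3].

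**Corollary 1.** *Let $\mathcal M$ be strongly connected, let $\mathcal M'$ be any DFA on the same alphabet, and fix $n\ge20$.*

*a) If the two CJSRs agree on all real $n\times n$ families, then a strongly connected component of $\mathcal M'$ has language $L(\mathcal M)$. In particular, $\mathcal M'$ has at least as many states as $\mathcal M_{\min}$.*

*b) If $\mathcal M'$ is strongly connected and $L(\mathcal M')\ne L(\mathcal M)$, then some family of rational $n\times n$ matrices has CJSR less than 1 under one automaton and greater than 1 under the other.*

*Proof.* Padding with zeros reduces both assertions to $n=20$.

For a), Theorem 2 gives $L(\mathcal M)\subseteq L(\mathcal M')$. Suppose that every component of $\mathcal M'$ misses some word of $L(\mathcal M)$. Choose $u\in L(\mathcal M)$ containing all these words. Then choose a word of $L(\mathcal M)$ with more disjoint copies of $u$ than $\mathcal M'$ has states. A path of $\mathcal M'$ reading this word reads one copy of $u$ inside a single component, a contradiction.

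So some component $\mathcal M''$ satisfies $L(\mathcal M)\subseteq L(\mathcal M'')\subseteq L(\mathcal M')$. Its CJSR equals that of $\mathcal M$, and Theorem 2 gives $L(\mathcal M'')=L(\mathcal M)$.

For b), the two CJSRs differ at some family. They are continuous by (2), so they differ at a rational family. Multiply it by a suitable rational number. ∎

**Corollary 2.** *Let $\mathcal M$ be strongly connected, and let $G_1,\dots,G_m$ be real square matrices of a common size. Suppose that $\rho(\{G_i\otimes A_i\})=\rho(\mathcal A,\mathcal M)$ for all real $20\times20$ families. Then, in every dimension,*
$$\rho(\mathcal A,\mathcal M)\le\rho(\{G_i\otimes A_i\}).$$

*Proof.* Taking all $A_i$ to be the identity gives $\rho(\{G_i\})=1$. Replacing the $G_i$ by the direct sum of the irreducible diagonal blocks of a common block triangular form changes none of the lifted JSRs. We may therefore assume that $\|G_i\|\le1$ in an operator norm.

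Let $Y$ consist of the sequences all of whose words $w$ satisfy $\|G_w\|=1$. There are such words of every length, and their subwords have the same property. So $Y$ is a constraint. Since $\|G_w\otimes A_w\|$ is comparable to $\|G_w\|\|A_w\|$, in every dimension
$$\rho(\mathcal A,Y)\le\rho(\{G_i\otimes A_i\}).\tag{21}$$
With $X=X_{\mathcal M}$, equation (5) then gives $\beta_Y\le\beta_X$ on $\mathcal R_{19}$.

Conversely, fix $\phi\in\mathcal R_{19}$. For each length, choose a word maximizing $\|G_w\|\|A_w^\varepsilon\|$. Let $\nu_\varepsilon$ be a limit of the periodic measures of these words as the length tends to infinity. By (5) and $\|G_w\|\le1$,
$$\nu_\varepsilon(\phi)\ge\beta_X(\phi)-O(\varepsilon).$$
The chosen words also satisfy $|w|^{-1}\log\|G_w\|\ge-O(\varepsilon)-o(1)$. By submultiplicativity, each fixed word $u$ with $\|G_u\|<1$ has $\nu_\varepsilon$-probability $O(\varepsilon)$.

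A limit of $\nu_\varepsilon$ as $\varepsilon\to0$ is therefore carried by $Y$, which proves $\beta_Y(\phi)\ge\beta_X(\phi)$. Theorem 2 gives $X\subseteq Y$, and (21) completes the proof. ∎

**Example 1.** Theorem 2 fails in dimension two. Let $\mathcal M$ and $\mathcal M'$ be the six-state cycles labeled by $112122$ and by its mirror image $221211$. These words are not cyclic shifts of each other, so the languages differ. Mirror-image products of two $2\times2$ matrices have the same trace and determinant (see [9]). Hence the two CJSRs agree on all $2\times2$ pairs. The least dimension for which Theorem 2 holds thus lies between 3 and 20.

**Remark 1.** If the dimension may grow, separating two strongly connected automata is easy by the construction of [8]. Choose a closed walk of one automaton that contains a word missing from the other, and use the 0/1 transition matrices of that cycle. The two CJSRs are then 1 and 0. The content of Theorem 2 is that the dimension need not grow. Its proof gives no lower bound on the difference of the CJSRs, so it does not rule out approximate reductions of an automaton.

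**Remark 2.** Robustly maximizing periodic orbits are a classical subject in ergodic optimization [12], [18], [19]. There the objective may be perturbed in an infinite-dimensional space, whereas Theorem 1 uses five states for every automaton. Two ideas in its proof come from earlier work. The bipartite graphs in part ii) adapt the extension graphs of combinatorics on words [20], [21]. The repetition argument in part iv) adapts the proofs that interval exchanges and subshifts of linear complexity are not mixing [22], [23].

**Remark 3.** For general $Y$, the inclusion in Theorem 2 cannot be replaced by equality, since adding a transient path to an automaton leaves its CJSR unchanged. The proof also uses equality of the two CJSRs. It does not show that a one-sided inequality between them implies an inclusion of languages.

## V. Conclusion

The CJSR on real $20\times20$ matrices was shown to determine the language of every strongly connected DFA, whatever its size. From dimension 20 on, such an automaton therefore has no exact replacement by a DFA smaller than its Fischer cover, and every Kronecker lifting that is exact for it in dimension 20 certifies stability correctly in all dimensions. It remains open whether dimension three suffices, and how far an automaton can be reduced when a prescribed error in the CJSR is allowed.
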